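# A Nearest-Point Proof of the Fritz John Conditions for Bilevel Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Yezza's Fritz John conditions for finite-dimensional bilevel programs whose data and second-level value function are Lipschitz near the solution. The proof shows that the point of least norm in one explicit convex set is the origin. It uses no multiplier rule, no penalization and no calculus rule for generalized gradients. The same argument covers the case where the data and the value function are only differentiable at the solution.

**Key Words.** Bilevel programming, value function, necessary conditions, generalized gradients, Lagrange multipliers.

## 1 Introduction

Necessary conditions for the bilevel programming problem (BLPP) are often obtained by turning the second level into a constraint that involves its value function, a device due to Outrata (Ref. 1). The principal result of Yezza (Ref. 2, Theorem 3.1) is a Fritz John rule of this kind. It assumes that the data and the value function are Lipschitz, and it needs neither convexity nor a constraint qualification.

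Two routes to this result are known to us. Yezza combines the objective and all the constraints into a maximum function and passes to an auxiliary problem. He then applies four results from Clarke's book (Ref. 3):

- the stationarity condition obtained by exact penalization (Prop. 2.4.3 and its corollary);
- the rule for a maximum (Prop. 2.3.12);
- the rule for a difference (Props. 2.3.1 and 2.3.3);
- the formula for the normal cone to a product (corollary to Theorem 2.4.5).

The second route is shorter to state. Ye and Zhu (Ref. 4, Prop. 3.2; see also Ref. 5, Section 4) observed that every feasible pair minimizes the difference between the follower's cost and its optimal value. The nonsmooth Fritz John rule, applied to this fact, gives a multiplier in which the leader's objective has weight zero. But that rule carries the whole difficulty, and a complete proof must establish it as well as the rules for a difference and a product. Recent enhanced conditions (Ref. 6) also pass through a general multiplier rule, proved by penalization under further hypotheses.

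The contribution of this paper is a direct proof in which none of these intermediate results appears. We collect the candidate right-hand sides of the Lagrangian condition in a closed convex set and take its point $p$ of least norm. If $p$ were nonzero, a small step along $-p$ would give the follower a cost below the optimal value. The only result quoted from nonsmooth analysis is the basic description (2) of the generalized gradient, on which the calculus used in both earlier routes also rests.

The conclusions are known, and the ideas have a history. That the leader's data may be left out is the observation of Ye and Zhu. The alternative between multipliers and a descent direction is classical; see John (Ref. 7) and, for nonsmooth problems, Pshenichnyi (Ref. 8) and Hiriart-Urruty (Ref. 9). Descent opposite to a point of least norm is familiar from minimax theory (Ref. 10). The simplification comes from applying this device directly to the sets that occur in the conclusion, so that no gradient or normal cone has to be decomposed afterwards.

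The rest of this section formulates the problem. Section 2 recalls the definitions and draws two elementary consequences from them. Section 3 proves the necessary conditions, first in the Lipschitz case and then in the differentiable case.

Let $X\subset\mathbb R^{n_1}$ and $Y\subset\mathbb R^{n_2}$ be arbitrary sets. Let $F$, $f$ and the components of $g=(g_1,\dots,g_{m_1})$ and $G=(G_1,\dots,G_{m_2})$ be real functions on $\mathbb R^{n_1}\times\mathbb R^{n_2}$. Either $m_1$ or $m_2$ may be zero. The (BLPP) is

$$\min F(x,y)\quad\text{s.t.}\quad x\in X,\quad G(x,y)\le 0,\quad y\text{ solves }P(x),$$

where the second level is

$$P(x):\qquad \min_{y\in Y} f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0 .$$

**Definition 1.1** For $x\in X$, let $O(x)$ be the solution set of $P(x)$. The value function is

$$V(x):=\inf\{f(x,y): y\in Y,\ g(x,y)\le 0\}.$$

By this definition,

$$f(x,y)-V(x)\ge 0\quad\text{whenever }(x,y)\in X\times Y\text{ and }g(x,y)\le 0, \tag{1}$$

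with equality when $y\in O(x)$.

**Remark 1.1** The proofs of the theorems use only that a solution $(\bar x,\bar y)$ satisfies $\bar x\in X$ and $\bar y\in O(\bar x)$. It therefore does not matter whether the follower cooperates with the leader.

## 2 Review of Generalized Gradients

The notation is that of Refs. 2–3. For a function $\varphi$ that is Lipschitz near $z\in\mathbb R^n$, put

$$\varphi^\circ(z;d):=\limsup_{z'\to z,\ t\downarrow0}\frac{\varphi(z'+td)-\varphi(z')}{t},\qquad 
\partial\varphi(z):=\{\xi:\langle\xi,d\rangle\le\varphi^\circ(z;d)\ \text{ for all }d\}.$$

The set $\partial\varphi(z)$ is nonempty, convex and compact, and

$$\varphi^\circ(z;d)=\max_{\xi\in\partial\varphi(z)}\langle\xi,d\rangle \tag{2}$$

(Ref. 3, Prop. 2.1.2). Let $d_C$ denote the Euclidean distance to a set $C$. The tangent and normal cones at $c\in C$ are

$$T_C(c):=\{d: d_C^\circ(c;d)=0\},\qquad N_C(c):=\{\eta:\langle\eta,d\rangle\le0\ \text{ for all }d\in T_C(c)\}.$$

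Directly from these definitions, $N_C(c)$ is a closed convex cone that contains $\partial d_C(c)$. Throughout, $o(t)$ refers to $t\downarrow0$.

**Lemma 2.1**

(a) If $\varphi$ is Lipschitz near $z$ and $z_t=z-tp+o(t)$, then

$$-t\max_{\xi\in\partial\varphi(z)}\langle\xi,p\rangle+o(t)\ \le\ \varphi(z_t)-\varphi(z)\ \le\ -t\min_{\xi\in\partial\varphi(z)}\langle\xi,p\rangle+o(t).$$

(b) If $c\in C$ and $\langle\eta,u\rangle\ge0$ for all $\eta\in N_C(c)$, then there are points $c_t\in C$ with $c_t=c-tu+o(t)$.

**Proof.** (a) By the Lipschitz property, we may take $z_t=z-tp$. The definition of $\varphi^\circ$, with $z'=z_t$ and with $z'=z$ respectively, gives

$$\varphi(z)-\varphi(z_t)\le t\varphi^\circ(z;p)+o(t),\qquad \varphi(z_t)-\varphi(z)\le t\varphi^\circ(z;-p)+o(t).$$

Now use (2).

(b) Since $\partial d_C(c)\subset N_C(c)$, part (a) gives $d_C(c-tu)=o(t)$. Choose $c_t\in C$ within distance $d_C(c-tu)+t^2$ of $c-tu$. $\square$

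## 3 Necessary Conditions of Optimality

We write $\bar z=(\bar x,\bar y)$. The symbol $\|\cdot\|$ denotes the Euclidean norm, and $|\mu|=\sum_i\mu_i$ for a vector $\mu\ge0$.

### 3.1 General Case

We work under the following hypothesis.

**(H)** The functions $F,f,g_i,G_j$ are Lipschitz near $\bar z$, and $V$ is Lipschitz near $\bar x$.

This is the local form of hypothesis (H6) of Ref. 2. If a function is given as Lipschitz only on $X\times Y$, or on $X$ in the case of $V$, its generalized gradient is understood to be that of a Lipschitz extension to a neighborhood of the point. The proof is valid for every choice of extension.

**Theorem 3.1** Let $\bar z$ be a solution to the (BLPP) at which (H) holds. Then there exist $\lambda^0\in\{0,1\}$, $\lambda\in\mathbb R$, $\mu\in\mathbb R^{m_1}$ and $\nu\in\mathbb R^{m_2}$ with the following properties.

(i) Lagrangian condition:

$$0\in\lambda^0\partial F(\bar z)+\lambda\big(\partial f(\bar z)-\partial V(\bar x)\times\{0\}\big)+\sum_i\mu_i\partial g_i(\bar z)+\sum_j\nu_j\partial G_j(\bar z)+N_X(\bar x)\times N_Y(\bar y).$$

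(ii) Complementary slackness: $\langle\mu,g(\bar z)\rangle=0$ and $\langle\nu,G(\bar z)\rangle=0$.

(iii) Nonnegativity: $\lambda\ge0$, $\mu\ge0$, $\nu\ge0$.

(iv) Nontriviality: $\lambda^0+\lambda+|\mu|+|\nu|>0$.

Moreover, one may take $\lambda^0=0$, $\nu=0$ and $\lambda+|\mu|=1$.

Conditions (i)–(iv) are Yezza's theorem. The last sentence is the refinement of Ye and Zhu.

**Proof of Theorem 3.1.** Let $I:=\{i:g_i(\bar z)=0\}$, and put

$$A_0:=\partial f(\bar z)-\partial V(\bar x)\times\{0\},\qquad A_i:=\partial g_i(\bar z)\ \ (i\in I),\qquad N:=N_X(\bar x)\times N_Y(\bar y).$$

The sets $A_0$ and $A_i$ are nonempty, convex and compact. Hence so is the convex hull of their union,

$$K=\Big\{\lambda a_0+\sum_{i\in I}\mu_ia_i:\ a_0\in A_0,\ a_i\in A_i,\ \lambda,\mu_i\ge0,\ \lambda+\sum_{i\in I}\mu_i=1\Big\}.$$

It suffices to show that $0\in K+N$, since all remaining multipliers can then be set equal to zero.

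As $K$ is compact and $N$ is closed, the convex set $K+N$ is closed. Let $p=(u,v)$ be its point of least norm. Letting $s\downarrow0$ in $\|p+s(w-p)\|^2\ge\|p\|^2$, after expanding and dividing by $s$, we obtain

$$\langle w,p\rangle\ge\|p\|^2\qquad\text{for all }w\in K+N. \tag{3}$$

Since $N$ is a convex cone, we may take $w=p+\eta$ in (3) for any $\eta\in N$. This gives $\langle\eta,p\rangle\ge0$, in particular for $\eta$ in $N_X(\bar x)\times\{0\}$ or in $\{0\}\times N_Y(\bar y)$. Lemma 2.1(b), applied to $X$ and to $Y$, therefore provides points

$$z_t=(x_t,y_t)\in X\times Y,\qquad z_t=\bar z-tp+o(t).$$

Since $0\in N$, inequality (3) also holds on $A_0$ and on each $A_i$. Recall that $f(\bar z)=V(\bar x)$. The upper estimate of Lemma 2.1(a) for $f$ and $g_i$, together with the lower estimate for $V$, yields

$$\begin{aligned}
f(z_t)-V(x_t)&\le-t\min_{w\in A_0}\langle w,p\rangle+o(t)\le-t\|p\|^2+o(t),\\
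g_i(z_t)&\le-t\min_{w\in A_i}\langle w,p\rangle+o(t)\le-t\|p\|^2+o(t)\qquad(i\in I).
\end{aligned}$$

For $i\notin I$, continuity gives $g_i(z_t)<0$ for small $t$. If $p\ne0$, then for small $t>0$ we have $g(z_t)\le0$ and $f(z_t)<V(x_t)$, contrary to (1). Hence $p=0$. $\square$

**Multiplier Sets.** Let $M^1(\bar z)$ and $M^0(\bar z)$ be the sets of triples $(\lambda,\mu,\nu)$ that satisfy (i)–(iv) with $\lambda^0=1$ and with $\lambda^0=0$ respectively. These are the normal and the abnormal multipliers. Yezza's theorem says that the union of the two sets is nonempty, and the proof above finds a point of $M^0(\bar z)$. No proof can guarantee a point of $M^1(\bar z)$ under these hypotheses, as the next example shows.

**Example 3.1** Take $X=Y=[-1,1]$, $m_1=m_2=0$, $F(x,y)=x^2+y$ and $f(x,y)=y^2$. Then $O(x)=\{0\}$ and $V\equiv0$, and the unique solution is $(0,0)$. Condition (i) reads $(0,0)=\lambda^0(0,1)+\lambda(0,0)$, which forces $\lambda^0=0$.

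**Remark 3.1** The argument also gives normal multipliers under the usual additional assumptions. Suppose that, for some $\kappa\ge0$, the point $\bar z$ locally minimizes $F+\kappa(f-V)$ on the set $\{z\in X\times Y: g(z)\le0,\ G(z)\le0\}$. This is the penalty form of the partial calmness condition of Ref. 4.

In the proof, replace $A_0$ by $\partial F(\bar z)+\kappa A_0$, and adjoin the sets $\partial G_j(\bar z)$ for which $G_j(\bar z)=0$. If $p\neq0$, the points $z_t$ contradict local minimality. Thus (i)–(iii) hold with $(\lambda^0,\lambda)$ replaced by $(\alpha,\alpha\kappa)$, where $\alpha\ge0$ and $\alpha+|\mu|+|\nu|=1$. Suppose also that (i)–(iii) with $\lambda^0=\lambda=0$ force $\mu=0$ and $\nu=0$. Then $\alpha>0$, and $(\kappa,\mu/\alpha,\nu/\alpha)\in M^1(\bar z)$.

### 3.2 Differentiable Case

The differentiable version of the conditions (Ref. 2, Theorem 3.2) is not obtained by mere substitution in Theorem 3.1. For instance, the function $s^2\sin(1/s)$, extended by $0$ at $s=0$, has derivative $0$ there, while its generalized gradient is $[-1,1]$. The proof above nevertheless applies, and it needs differentiability at one point only.

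**Theorem 3.2** Let $\bar z$ be a solution to the (BLPP). Suppose that $F,f,g_i,G_j$ are Fréchet differentiable at $\bar z$, and that $V$, or an extension of it to a neighborhood of $\bar x$, is Fréchet differentiable at $\bar x$. Then the conclusions of Theorem 3.1 hold with each generalized gradient replaced by the ordinary gradient.

**Proof.** If $\varphi$ is differentiable at $z$, then it is continuous at $z$, and $\varphi(z_t)-\varphi(z)=-t\langle\nabla\varphi(z),p\rangle+o(t)$ whenever $z_t=z-tp+o(t)$. This is Lemma 2.1(a) with $\{\nabla\varphi(z)\}$ in place of $\partial\varphi(z)$. The proof of Theorem 3.1 now applies unchanged, with $A_0=\{\nabla f(\bar z)-(\nabla V(\bar x),0)\}$ and $A_i=\{\nabla g_i(\bar z)\}$. $\square$
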